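\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ehdr}[1]{\smallskip\noindent\emph{#1.}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\avg}{\textsc{AvgGreedy}}
\newcommand{\tg}{\textsc{TagGreedy}}

\title{Symmetry, Convexity and Tractability\\ in Differentiable Subset Selection from Value Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable subset selection fits a submodular function $F$ by maximizing the likelihood of observed subsets of size $k$. The usual likelihood comes from a softmax greedy sampler and sums over all orderings of the subset. We ask what \emph{any} likelihood for unordered subsets can achieve when $F$ is an arbitrary monotone submodular function on $n$ elements, accessed by value queries. Three properties are desirable: symmetry under relabeling of the elements, convexity of the negative log-likelihood in $F$, and tractable estimation of this loss. We prove that, for $k\le n^{1/5}$, a symmetric convex model whose loss can be estimated with $q$ queries has approximation ratio $O(\log(2k)\log(nq)/k)$. For $n\le q\le n^k$ this is tight up to logarithmic factors. With polynomially many queries, such a model is thus essentially no better than scoring the elements one at a time. Any two of the properties, however, are compatible with nearly the ratio of the greedy algorithm. For every fixed $\epsilon>0$, we construct a symmetric, smooth and exactly order-invariant sampler with ratio $1-1/e-\epsilon$, whose loss and derivatives can be estimated in polynomial time. For large $k\le n^{1-\Omega(1)}$, we construct a label-dependent sampler with the same ratio and a convex loss that is computed exactly from $O(n\log k/\epsilon)$ queries. All ratios allow an additive term that vanishes with the temperature.
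\end{abstract}

\section{Introduction}

In summarization and recommendation, the training data often show which subset was chosen from a collection, without giving its value. A common approach is to turn a trainable submodular function $F$ into a distribution over subsets, and to maximize the likelihood of the chosen ones~\cite{tsk,dc,ou}. The standard distribution is the probabilistic greedy model of Tschiatschek et al.~\cite{tsk}, which draws each element from a softmax over marginal gains. At low temperature it inherits the approximation ratio $1-1/e$ of the greedy algorithm~\cite{nwf}. No better constant is possible with polynomially many value queries~\cite{nw}.

This model generates sequences, whereas the data are sets. The likelihood of a set of size $k$ is therefore a sum over $k!$ orderings. De and Chakrabarti~\cite{dc} avoid the sum by training their neural submodular functions against an adversarially chosen ordering, with the aim of making a greedy sampler insensitive to order. Their work raises a more basic question. Does \emph{any} distribution over unordered subsets have a tractable likelihood together with the guarantee of the greedy algorithm? And can it keep the other good properties of the ordered likelihood?

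\subsection{Our contributions}

The ordered likelihood has three such properties. It is \emph{symmetric}: relabeling the ground set only relabels the output. Its negative logarithm is \emph{convex} in $F$, so fitting a mixture of submodular functions, or the last linear layer of a network, is a convex problem. It is also \emph{tractable} to evaluate. We determine which combinations of these properties survive for unordered subsets. Throughout, $F$ ranges over all monotone submodular functions and is accessed by value queries. Table~\ref{tab} summarizes the results.

\xhdr{A limit on symmetric convex models}
Let $k\le n^{1/5}$. We show that a symmetric convex model whose loss can be estimated with $q$ queries has ratio $O(\log(2k)\log(nq)/k)$ (Theorem~\ref{thm:lower}). A constant ratio thus needs $nq\ge2^{\Omega(k/\log k)}$. The theorem makes no assumption on the form of the model, and it allows randomized estimators with polynomially large additive error. A simple family of models matches the bound up to logarithmic factors.

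\xhdr{Tractable models with a near-optimal ratio}
It is enough to give up either convexity or symmetry.

\ehdr{--- A symmetric model}
\avg\ has ratio $1-1/e-\epsilon$ for all $n$ and $k$ (Theorem~\ref{thm:avg}). Run one element at a time, it gives exactly the same probability to every ordering of a set. For fixed $\epsilon$, its loss and the derivatives of its loss can be estimated in time polynomial in $n$, the scale of $F$ and the inverse accuracy.

\ehdr{--- A convex model}
\tg\ has a convex loss with a closed form that uses $O(n\log(2k)/\epsilon)$ values of $F$ (Theorem~\ref{thm:tag}). Its ratio is $1-1/e-2\epsilon-o(1)$ when $k\to\infty$ and $k\le n^{1-\Omega(1)}$.

\smallskip
We also show that the existing objectives cannot be estimated efficiently in this oracle model. Both the sum over orderings and the worst ordering need exponentially many queries (Proposition~\ref{prop:greedy}).

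\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Model for unordered subsets & Symmetric & Convex & Tractable & Ratio\\
\midrule
Probabilistic greedy, summed over orderings & yes & no & no & $1-1/e$\\
Gibbs distribution & yes & yes & no & $1$\\
\avg & yes & no & yes & $1-1/e-\epsilon$\\
\tg & no & yes & yes & $1-1/e-\epsilon$\\
Singleton scores & yes & yes & yes & $1/k$\\
Any model with all three properties & yes & yes & yes & $O(\log^2 n/k)$\\
\bottomrule
\end{tabular}
\caption{Results for $k=\lfloor n^{\kappa}\rfloor$, with $0<\kappa\le1/5$ and $\epsilon>0$ fixed and $n$ large.}
\label{tab}
\end{table}

\section{Related work}

\xhdr{Differentiable subset selection}
Besides the probabilistic greedy model, Tschiatschek et al.~\cite{tsk} give a probabilistic double greedy model. It has an exact, label-dependent likelihood, but it addresses unconstrained maximization. Sakaue~\cite{sakaue} proves approximation guarantees for smoothed greedy algorithms and estimates gradients of expectations under them. This does not give the likelihood of a prescribed set, which may be exponentially small. Gibbs distributions of submodular functions~\cite{dk} are order-invariant, and Ou et al.~\cite{ou} learn neural set functions from chosen subsets through a mean-field approximation of a Gibbs distribution. Like that approximation, \avg\ is built on independent draws. To our knowledge, no earlier symmetric differentiable model was shown to have both a tractable likelihood and a ratio close to $1-1/e$.

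\xhdr{Trainable submodular functions}
Mixtures~\cite{lb}, deep submodular functions~\cite{bb} and \textsc{FlexSubNet}~\cite{dc} parameterize $F$ itself. We study the map from $F$ to a distribution over subsets, so our models can be placed on top of any monotone submodular instance of them.

\xhdr{Submodular maximization}
\avg\ is a variant of continuous greedy, and its analysis uses the Poisson-clock inequality of Calinescu et al.~\cite{ccpv}. Running a whole greedy algorithm inside each of a constant number of rounds also appears in distributed maximization~\cite{benw}. \tg\ combines the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{bv} with a modular-sum solution of Cheney's card trick, described by Kleber~\cite{kleber}. Trading an ordering for stored information is familiar from bits-back coding of multisets~\cite{severo}.

\xhdr{Impossibility results}
Dughmi and Vondr\'ak~\cite{dv} show that truthfulness costs a polynomial factor in submodular maximization with value queries. Our lower bound has a similar flavor, but concerns the geometry of the training loss and has a different proof. Combining symmetry with convexity recalls Young's characterization of scoring rules~\cite{young}. Our hard functions use hidden low-value sets and layers, as in~\cite{sf,bs}. Unlike the instances used in most query lower bounds, they are solved almost exactly by the greedy algorithm.

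\section{Subset models and their limits}
\label{sec:limits}

In this section we define subset models, examine the probabilistic greedy model, and state the lower bound. The proofs are in Appendix~\ref{app:limits}.

\subsection{Notation and preliminary results}

Let $V=\{0,\dots,n-1\}$ with $n\ge2$, and let $1\le k\le n$. We write $A+s=A\cup\{s\}$, $F(s\mid A)=F(A+s)-F(A)$ and $\|F\|=\max_A|F(A)|$. Let $\Fc$ be the cone of monotone submodular functions on $V$ with $F(\emptyset)=0$, and let $\OPT(F)=\max_{|S|=k}F(S)$. The modular function $T\mapsto|T\cap S|$ is denoted by $\mathbf 1_S$. Running times count real arithmetic operations and value queries.

A \emph{subset model} assigns to each $F\in\Fc$ a distribution $P_F$ with full support on the $k$-subsets of $V$. Its \emph{loss} on $S$ is $\ell_S(F)=-\ln P_F(S)$. It has \emph{ratio} $\rho$ with \emph{slack} $a$ if
\begin{equation}
\EE_{S\sim P_F}F(S)\ \ge\ \rho\,\OPT(F)-a\qquad\text{for all }F\in\Fc. \label{eq:ratio}
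\end{equation}
We absorb the inverse temperature $\tau$ into the function. Applying the model to $\tau F$ turns the additive term in~\eqref{eq:ratio} into $a/\tau$. When the slack is not mentioned, it is $\poly(n)$.

An \emph{$(E,q,M)$-estimator} of a loss is a randomized algorithm that receives $S$ and a value oracle for any $F\in\Fc$ with $\|F\|\le M$. It makes at most $q$ queries and returns the loss within additive error $E$, with probability at least $2/3$. A model is
\begin{itemize}
\item \emph{symmetric} if $P_{\sigma F}(\sigma S)=P_F(S)$ for every permutation $\sigma$ of $V$, where $(\sigma F)(T)=F(\sigma^{-1}T)$;
\item \emph{convex} if $\ell_S$ is a convex function on $\Fc$ for every $S$;
\item \emph{tractable} if its loss has estimators with $E=1$ that run in time $\poly(n,M)$, for all $M\ge1$.
\end{itemize}

We often use the following standard fact. If an index $i$ is drawn from $N$ candidates with probability proportional to $e^{z_i}$, then
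\begin{equation}
\EE z_i\ \ge\ \max_i z_i-\ln N. \label{eq:softmax}
\end{equation}
Indeed, $\EE z_i$ equals $\ln\sum_i e^{z_i}$ minus the entropy of the draw.

\begin{proposition}\label{prop:gibbs}
For $1\le j\le k$, let $\bar F_j(S)$ be the average of $F$ over the $j$-subsets of $S$. The model $P_F(S)\propto\exp\bar F_j(S)$ is symmetric and convex, and has ratio $j/k$ with slack $k\ln n$. Its loss is determined by $\binom nj$ values of $F$.
\end{proposition}

The case $j=k$ is the Gibbs distribution. The case $j=1$ scores elements by their singleton values. It is tractable, because its normalizing constant is an elementary symmetric polynomial.

\subsection{The probabilistic greedy model}

For an ordering $\pi=(s_1,\dots,s_k)$ with prefixes $A_j=\{s_1,\dots,s_j\}$, the probabilistic greedy sampler has
\begin{equation}
P^{\rm gr}_F(\pi)=\prod_{j=1}^{k}\frac{\exp F(A_{j-1}+s_j)}{\sum_{s\notin A_{j-1}}\exp F(A_{j-1}+s)}. \label{eq:greedy}
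\end{equation}
The loss of a set $S$ is $-\ln\sum_\pi P^{\rm gr}_F(\pi)$ in~\cite{tsk}, and $-\ln\min_\pi P^{\rm gr}_F(\pi)$ in~\cite{dc} before relaxation. Here $\pi$ ranges over the orderings of $S$.

\begin{proposition}\label{prop:greedy}
Let $k<n$ be even, $E\ge1$ and $M=5n^2(2k\ln n+3E)$. Every $(E,q,M)$-estimator of either of these two losses has $q\ge\frac13\binom{k}{k/2}$.
\end{proposition}

\subsection{Symmetric convex models}

Proposition~\ref{prop:greedy} concerns one sampler. The next theorem covers all symmetric convex models, and shows that those of Proposition~\ref{prop:gibbs} are optimal among them up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\le n^{1/5}$ and $a,E,q\ge1$. Suppose that a symmetric convex subset model has ratio $\rho$ with slack $a$, and that its loss has an $(E,q,30aEn^5)$-estimator. Then
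\[
\rho\ \le\ \frac{C\,\ln(2k)\,\ln(nq)}{k}.
\]
In particular, for $k\le n^{1/5}$, every symmetric, convex and tractable model has ratio $O(\log^2n/k)$.
\end{theorem}

\xhdr{Overview of the proof}
An estimator may query $F$ adaptively, and may even find the optimum. So we cannot simply hide the optimum from it. We instead run the estimator at a function that depends only on cardinality, where it has nothing to adapt to. There it cannot detect a large change on sets that look atypical from $S$. Convexity carries this insensitivity of $\ell_S$ to every other function.

This lets us glue two functions into a third, which looks like the first from one family of subsets and like the second from a disjoint family. Both families keep their probability under the glued function, so the two probabilities add up to at most about one. We apply this along a nested sequence of $O(\log k)$ layers with the optimum at the center. With high probability, the number of selected elements falls by a constant factor from each layer to the next, until it is logarithmic.

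\smallskip
The same conclusion holds if we ask for efficient sampling in place of efficient estimation, provided that the model behaves like a softmax on two modular functions.

\begin{corollary}\label{cor:sample}
Let $k\le n^{1/5}$. Suppose that a symmetric convex model can be sampled within total variation distance $1/10$ using $\poly(n,M)$ queries whenever $\|F\|\le M$. Suppose also that, for some $0<t\le\poly(n)$, it has $P_{t\mathbf 1_S}(S)\ge3/4$ and $\ell_S(t\mathbf 1_{V\setminus S})\le\poly(n)$. Then its ratio is $O(\log^2n/k)$.
\end{corollary}

The probabilistic greedy model meets the last two conditions with $t=\ln(4kn)$. It is therefore not convex in the range of Table~\ref{tab}.

\section{Design of tractable subset models}
\label{sec:design}

We now construct the two tractable models. The proofs are in Appendix~\ref{app:design}.

\subsection{A symmetric model}

\xhdr{Overview}
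Independent draws from one distribution $p$ on $V$ have no preferred order. Their likelihood is easy to compute once $p$ is known, so the task is to define a good $p$ that can be estimated accurately. A single run of a randomized algorithm does not suffice, since another run may return a very different $p$. A deterministic recursion avoids this, but each of its steps may multiply the estimation error by a polynomial factor. We therefore use only $O(1/\epsilon^2)$ steps. Each step averages over complete runs of a short probabilistic greedy algorithm, and within such a run the errors only add up.

\xhdr{Recursive model}
For $x\in\mathbb R_{\ge0}^V$, let $R(x)$ contain each $s$ independently with probability $1-e^{-x_s}$, and let $F_x(A)=\EE F(A\cup R(x))$. Given $\epsilon\in(0,1]$, put
\[
m=\lceil2/\epsilon\rceil,\qquad J=m(m-1),\qquad b=\lceil k/m\rceil,\qquad \gamma=\frac{k}{bm^2}.
\]
For a set function $G$, let $v(G)_s$ be the probability that $s$ is chosen in the first $b$ steps of the sampler~\eqref{eq:greedy} applied to $G$. Define
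\begin{equation}
x^{(0)}_s=\frac{k}{mn};\qquad x^{(j+1)}=x^{(j)}+\gamma\,v(F_{x^{(j)}});\qquad p=x^{(J)}/k. \label{eq:rec}
\end{equation}
Each step adds mass $k/m^2$, so $p$ is a probability vector. \avg\ draws $k$ independent elements from $p$ and outputs a uniformly random $k$-set that contains them. This definition makes sense for every real set function $F$.

\xhdr{Order-invariant sequential form}
Let $Q(A)=\Pr_{S\sim P_F}[A\subseteq S]$. Given the current set $A$, choose the next element $s\notin A$ with probability
\begin{equation}
\frac{Q(A+s)}{(k-|A|)\,Q(A)}. \label{eq:seq}
\end{equation}
These probabilities sum to one. Their product along any ordering of $S$ telescopes to $P_F(S)/k!$, so training needs neither a sum nor a search over orderings.

\begin{theorem}\label{thm:avg}
For all $n,k$ and $\epsilon\in(0,1]$, \avg\ is a symmetric subset model with the following properties. Here $M\ge\max\{1,\|F\|\}$, and $D$ is any real set function with $\|D\|\le1$.
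\begin{enumerate}
\item[(i)] It has ratio $1-1/e-\epsilon$ with slack $k\ln n$.
\item[(ii)] Its loss is analytic in $F$. For $j\ge1$, the $j$-th derivative of $\ell_S$ at $F$ in direction $D$ has magnitude at most $j!\,\Lambda^j$, where $\Lambda=8mn(100k^2M)^{J}$.
\item[(iii)] Let $\xi\in(0,1)$. In time $\poly(n,1/\xi)\,(2kM)^{O(1/\epsilon^2)}$, one can sample from $P_F$ within total variation distance $\xi$. In the same time one can estimate, within $\xi$ and with probability $1-\xi$, the loss $\ell_S(F)$, the logarithm of~\eqref{eq:seq}, and the derivative of $\ell_S$ in direction $D$, given an oracle for $D$.
\end{enumerate}
\end{theorem}

For a parameterized function $F_\theta$, taking $D$ proportional to $\partial F_\theta/\partial\theta_i$ gives the training gradient.

\subsection{A convex model}

\xhdr{Overview}
The likelihood of a set is a single product if the set determines the whole execution of the sampler. We arrange this in two steps. First we use a greedy algorithm whose execution, given its output, is described by $O(\log(\epsilon^{-1}\log(2k)))$ bits per element. Then we spend a small part of the budget on \emph{tag} elements, which store this description in the set itself.

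Given $\epsilon\in(0,1/2]$, put
\[
L=\Big\lceil\frac{1+\ln k}{\epsilon}\Big\rceil,\qquad d=\Big\lfloor\frac{n-k+1}{k}\Big\rfloor,\qquad u=\Big\lceil\frac{k\ln(2L+1)}{\ln d}\Big\rceil,\qquad k'=k-u.
\]
We assume that $d\ge2$ and $u<k$.

\xhdr{Selection phase}
Start from $A=\emptyset$ and make up to $L$ passes, stopping as soon as $|A|=k'$. A pass has two parts.
\begin{enumerate}
\item Draw a \emph{leader} $s\notin A$ with probability proportional to $\exp F(s\mid A)$. Set $\lambda=(1-\epsilon)F(s\mid A)$, and then add $s$ to $A$.
\item Scan the elements outside $A$ in increasing order. Add each scanned element $s$ with probability $1/(1+e^{\lambda-F(s\mid A)})$, where $A$ is the current set.
\end{enumerate}
If $|A|<k'$ after $L$ passes, complete $A$ to size $k'$ with a uniformly random set of \emph{fillers}.

Identify the elements of the final set $A$ by their ranks in $A$. The \emph{history} of the execution lists the leaders in order, and assigns every other element to its pass or marks it as a filler. Write $(k')_l=k'(k'-1)\cdots(k'-l+1)$. The number of histories is
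\begin{equation}
h=\sum_{l=1}^{L-1}(k')_l\,l^{\,k'-l}+(k')_L\,(L+1)^{k'-L}\ \le\ (2L+1)^{k'}\ \le\ d^{\,u}. \label{eq:hist}
\end{equation}
We number the histories $0,\dots,h-1$, first by the number of passes and then in the mixed radix given by the products in~\eqref{eq:hist}.

\xhdr{Tagging phase}
The \emph{top} of a set $\{s_0<\dots<s_{j-1}\}$ is the element $s_i$ with $i=(s_0+\dots+s_{j-1})\bmod j$. Call $s\notin A$ a \emph{tag for $A$} if $s$ is the top of $A+s$. Every $A$ with $|A|<k$ has at least $d$ tags (Lemma~\ref{lem:card}). Number them from $0$ in increasing order, and let the \emph{digit} of a tag be its number modulo $d$.

\tg\ draws $z$ uniformly from the integers in $[0,d^u)$ that are congruent modulo $h$ to the number of the history. For each of the $u$ base-$d$ digits of $z$ in turn, it adds to $A$ a uniformly random tag for $A$ with that digit. It outputs the resulting $k$-set.

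\begin{theorem}\label{thm:tag}
Suppose that $\epsilon\in(0,1/2]$, $d\ge2$ and $u<k$. Then \tg\ is a convex subset model with ratio
\[
1-1/e-2\epsilon-u/k
\]
and slack $(k/\epsilon)\ln(2nL/\epsilon)$. Its loss $\ell_S(F)$ is an explicit smooth function of $O(nL)$ values of $F$, taken at sets that depend only on $S$. Sampling and exact evaluation of the loss each take $O(nL)$ queries and time $\poly(n,1/\epsilon)$.
\end{theorem}

For fixed $\epsilon$ and $k\le n^{1-\Omega(1)}$, we have $u/k=O(1/k+\log\log n/\log n)$. Combining Proposition~\ref{prop:gibbs} with Theorems~\ref{thm:lower}, \ref{thm:avg} and~\ref{thm:tag} gives the following.

\begin{corollary}
Fix $0<\kappa\le1/5$ and $\epsilon>0$, and let $k=\lfloor n^\kappa\rfloor$ with $n$ large. For any two of symmetry, convexity and tractability, some subset model with both properties has ratio at least $1-1/e-\epsilon$. Among models with all three, ratio $1/k$ is attainable, and every attainable ratio is $O(\log^2n/k)$.
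\end{corollary}

\section{Conclusion}

A likelihood for unordered subsets can be tractable and retain nearly the ratio of the greedy algorithm. For $k=\lfloor n^\kappa\rfloor$ with $0<\kappa\le1/5$, a model that does so from value queries must give up either symmetry or convexity, and either choice works. Two questions remain open. Can a symmetric model reach ratio $1-1/e-\epsilon$ with a loss that can be estimated in time polynomial in $1/\epsilon$ as well? And for which explicitly given network families can all three properties hold with a constant ratio?

\begin{thebibliography}{99}\small
\bibitem{bv} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem{bs} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. \emph{STOC}, 2018.
\bibitem{benw} R.~Barbosa, A.~Ene, H.~L.~Nguyen and J.~Ward. A new framework for distributed submodular maximization. \emph{FOCS}, 2016.
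\bibitem{bb} J.~Bilmes and W.~Bai. Deep submodular functions. arXiv:1701.08939, 2017.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011. Preliminary version in \emph{IPCO}, 2007.
\bibitem{dc} A.~De and S.~Chakrabarti. Neural estimation of submodular functions with applications to differentiable subset selection. \emph{NeurIPS}, 2022. arXiv:2210.11033.
\bibitem{dk} J.~Djolonga and A.~Krause. From MAP to marginals: variational inference in Bayesian submodular models. \emph{NeurIPS}, 2014.
\bibitem{dv} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. \emph{FOCS}, 2011.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{kleber} M.~Kleber. The best card trick. \emph{Math. Intelligencer}, 24(1), 2002.
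\bibitem{lb} H.~Lin and J.~Bilmes. Learning mixtures of submodular shells with application to document summarization. \emph{UAI}, 2012.
\bibitem{nw} G.~L.~Nemhauser and L.~A.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.
\bibitem{nwf} G.~L.~Nemhauser, L.~A.~Wolsey and M.~L.~Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Math. Program.}, 14, 1978.
\bibitem{ou} Z.~Ou, T.~Xu, Q.~Su, Y.~Li, P.~Zhao and Y.~Bian. Learning neural set functions under the optimal subset oracle. \emph{NeurIPS}, 2022. arXiv:2203.01693.
\bibitem{sakaue} S.~Sakaue. Differentiable greedy submodular maximization: guarantees, gradient estimators, and applications. arXiv:2005.02578, 2020.
\bibitem{severo} D.~Severo, J.~Townsend, A.~Khisti, A.~Makhzani and K.~Ullrich. Compressing multisets with large alphabets. \emph{Data Compression Conference}, 2022.
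\bibitem{sf} Z.~Svitkina and L.~Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{tsk} S.~Tschiatschek, A.~Sahin and A.~Krause. Differentiable submodular maximization. \emph{IJCAI}, 2018. arXiv:1803.01785.
\bibitem{young} H.~P.~Young. Social choice scoring functions. \emph{SIAM J. Appl. Math.}, 28(4), 1975.
\end{thebibliography}

\appendix

\section{Potential limitations}

Theorem~\ref{thm:lower} is an oracle lower bound. It assumes that the model is normalized and convex on the whole cone $\Fc$. It does not apply to models designed for one explicit family of functions, or to unnormalized losses such as pseudo-likelihood. All our results concern monotone submodular functions under a cardinality constraint.

The running time of \avg\ has an exponent that grows as $1/\epsilon^2$. Its draws are independent, so it does not model repulsion between the chosen elements. \tg\ scores a set through one history that the labels of its elements determine, and relabeling can change this score substantially. We report no experiments and make no claim about how well either model fits real data.

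\section{Proofs of the results in Section~\ref{sec:limits}}
\label{app:limits}

Let $B(T)=2|T|(2n-|T|+1)$. At a set of size $j<n$ its marginal gain is $4(n-j)\ge4$, and its second differences equal $-4$. The gains of any set function $G$ are at least $-2\|G\|$, and its second differences are at most $4\|G\|$. Hence
\begin{equation}
G(\emptyset)=0\ \text{ and }\ \|G\|\le M\quad\Longrightarrow\quad G+MB\in\Fc\ \text{ and }\ \|G+MB\|\le5n^2M. \label{eq:base}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gibbs}}

Symmetry and the count of values are immediate. The loss is a log-sum-exp of linear functions of $F$ minus a linear function, so it is convex. Along a uniformly random ordering of $S$ the expected gains are non-negative and non-increasing. Thus $\frac jkF(S)\le\bar F_j(S)\le F(S)$, and~\eqref{eq:softmax} gives
\[
\EE F(S)\ \ge\ \EE\bar F_j(S)\ \ge\ \tfrac jk\OPT(F)-k\ln n. \tag*{$\square$}
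\]

\subsection{Proof of Proposition~\ref{prop:greedy}}

Fix $S$ and $y\notin S$. Let $t=2k\ln n+3E$, and let $\mathcal A$ be the family of $(k/2)$-subsets of $S$. For $\mathcal X\subseteq\mathcal A$, let $G_{\mathcal X}$ equal $t$ on the sets $A+y$ with $A\in\mathcal X$, and $0$ elsewhere. By~\eqref{eq:base}, the function $G_{\mathcal X}+tB$ lies in $\Fc$ and has norm at most $M$.

Follow an ordering of $S$ under this function. All candidates have equal gains at every step, except that $y$ has an advantage of $t$ when the current prefix is in $\mathcal X$. So the ordering has probability at most $e^{-t}$ if its middle prefix is in $\mathcal X$, and at least $n^{-k}$ otherwise.

Let $A^*$ be uniform in $\mathcal A$. The summed loss is at least $t-k\ln n$ for $\mathcal X=\mathcal A$, and at most $k\ln n$ for $\mathcal X=\mathcal A\setminus\{A^*\}$. The worst-ordering loss is at most $k\ln n$ for $\mathcal X=\emptyset$, and at least $t$ for $\mathcal X=\{A^*\}$. In each pair the losses differ by at least $3E$, while the functions differ only at $A^*+y$.

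Run the estimator on both functions of a pair with the same coins. Both runs succeed with probability at least $1/3$, and then their outputs differ. The first run is independent of $A^*$, so the outputs differ with probability at most $q/|\mathcal A|$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first remove the restriction to submodular functions.

\begin{lemma}\label{lem:extend}
In a symmetric convex model, $P_{F+U}=P_F$ whenever $F,U\in\Fc$ and $U(T)$ depends only on $|T|$.
\end{lemma}

\begin{proof}
By symmetry, $P_{U/\eta}$ is uniform for every $\eta\in(0,1)$. Convexity gives
\[
\ell_S(F+U)\ \le\ (1-\eta)\,\ell_S\Big(\frac F{1-\eta}\Big)+\eta\ln\binom nk.
\]
The function $t\mapsto\ell_S(tF)$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\eta\to0$ shows that $P_{F+U}(S)\ge P_F(S)$ for every $S$. Both sides sum to one, so they are equal.
\end{proof}

For any real set function $G$ with $G(\emptyset)=0$, we may now define $P_G=P_{G+MB}$ for any $M\ge\|G\|$. By~\eqref{eq:base} and Lemma~\ref{lem:extend}, this does not depend on $M$ and agrees with the model on $\Fc$. The extended model is symmetric. It is also convex, as one sees by using a common $M$. All set functions in the rest of this appendix vanish at $\emptyset$.

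Let $\sigma$ be a uniformly random permutation of $V$ with $\sigma S=S$. We say that a family $\mathcal T\subseteq2^V$ is \emph{hidden from $S$} if
\[
\Pr[\sigma T\in\mathcal T]\ \le\ \frac1{10q}\qquad\text{for every }T\subseteq V.
\]
The next lemma is the only place where the estimator is used.

\begin{lemma}\label{lem:blind}
If $\|N\|\le6aEn^3$ and $\{T:N(T)\ne0\}$ is hidden from $S$, then $\ell_S(N)\le3nE$.
\end{lemma}

\begin{proof}
Let $M=6aEn^3$. Run the estimator with the same coins on $MB$ and on $\sigma N+MB$. By~\eqref{eq:base}, both are admissible inputs. Their losses on $S$ are $\ln\binom nk$ and $\ell_S(\sigma N)=\ell_S(N)$.

The queries of the first run are independent of $\sigma$. With probability at least $9/10$, the function $\sigma N$ vanishes on all of them, and then the two runs coincide. Both runs succeed with probability at least $1/3$. These two events intersect, so $\ell_S(N)\le\ln\binom nk+2E\le3nE$.
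\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $G,G',H$ take values in $[0,ak]$, and let $\Sc,\Sc'$ be disjoint families of $k$-sets. Suppose that $\{H\ne G\}$ is hidden from every $S\in\Sc$, and that $\{H\ne G'\}$ is hidden from every $S\in\Sc'$. Then
\[
P_G(\Sc)+P_{G'}(\Sc')\ \le\ 1+1/n.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(6n^2E)$ and $N=(1-\eta)(H-G)/\eta$. Then $\|N\|\le6aEn^3$ and $(1-\eta)H=(1-\eta)G+\eta N$. For $S\in\Sc$, convexity and Lemma~\ref{lem:blind} give
\[
\ell_S\big((1-\eta)H\big)\ \le\ (1-\eta)\,\ell_S(G)+3nE\eta\ \le\ \ell_S(G)+\frac1{2n}.
\]
The same holds for $S\in\Sc'$ with $G'$ in place of $G$. Therefore
\[
1\ \ge\ P_{(1-\eta)H}(\Sc\cup\Sc')\ \ge\ e^{-1/(2n)}\big(P_G(\Sc)+P_{G'}(\Sc')\big).\qedhere
\]
\end{proof}

\xhdr{The hard functions}
Let $r=\lceil C_0\ln(nq)\rceil$ for a large absolute constant $C_0$, and let $c=\lfloor\log_4k\rfloor$. Choose nested sets
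\[
W_0\supset W_1\supset\dots\supset W_c,\qquad |W_i|=k\,16^{c-i}.
\]
They fit in $V$ because $|W_0|\le k^3$. For $0\le i\le c$, define
\[
G_i(T)=\min\Big\{k,\ \ \frac{|T|}k+\sum_{j=0}^{i-1}\min\big\{r,\,|T\cap(W_j\setminus W_{j+1})|\big\}+|T\cap W_i|\Big\}.
\]
Sums and truncations preserve monotone submodularity, so $G_i\in\Fc$. Also $\OPT(G_c)=G_c(W_c)=k$, and $G_i$ is invariant under permutations of $W_i$.

Fix $i<c$. If $|T|\ge k^2$, then $G_i(T)=G_c(T)=k$. If $|T\cap W_i|\le r$, then the truncations with $j\ge i$ in $G_c$ are inactive, and again $G_i(T)=G_c(T)$. Hence these two functions differ only on
\[
\mathcal D=\{T:\ |T|<k^2,\ |T\cap W_i|>r\}.
\]
Let $\phi(T)=|T\cap W_{i+1}|/|T\cap W_i|$, with $0/0=0$. We use Hoeffding's inequality for sampling without replacement~\cite{hoeffding}: in a uniform sample of size $m$, the proportion of marked elements exceeds its mean by more than $\delta$ with probability at most $e^{-2m\delta^2}$. The same bound holds for falling below the mean.

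\begin{lemma}\label{lem:typical}
For every $k$-set $S$, the following family is hidden from $S$:
\[
\mathcal T_S=\big\{T\in\mathcal D:\ |S\cap W_i|\le r/2\ \text{ or }\ |\phi(T)-\phi(S)|>1/50\big\}.
\]
\end{lemma}

\begin{proof}
Fix $T$ and let $T'=\sigma T$. We may assume $|T|<k^2$, since otherwise $T'\notin\mathcal D$. Put
\[
m=|T'\cap S\cap W_i|,\qquad w=|(T'\setminus S)\cap W_i|.
\]
The set $T'\setminus S$ is a uniform subset of $V\setminus S$ of size less than $k^2$. Since $k^5\le n\le2(n-k)$, for each integer $j\ge1$ we have
\[
\Pr[w\ge j]\ \le\ \binom{k^2}{j}\Big(\frac{k^3}{n-k}\Big)^j\ \le\ \frac{2^j}{j!}\ \le\ e^{2e-j}.
\]
So $w\le r/100$ except with probability $e^{2e-r/100}$.

Given $m$, the set $T'\cap S\cap W_i$ is a uniform $m$-subset of $S\cap W_i$. Hence the event that $m\ge0.99r$ and
\[
\big|\,|T'\cap S\cap W_{i+1}|-\phi(S)\,m\,\big|>m/100
\]
has probability at most $2e^{-r/10^4}$.

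Suppose that neither exceptional event occurs and that $T'\in\mathcal D$. Then $m+w>r$, so $|S\cap W_i|\ge m\ge0.99r>r/2$. Moreover,
\[
\big|\,|T'\cap W_{i+1}|-\phi(S)(m+w)\,\big|\ \le\ m/100+w\ \le\ (m+w)/50.
\]
Thus $T'\notin\mathcal T_S$. For large $C_0$, the two exceptional probabilities sum to at most $1/(10q)$.
\end{proof}

\xhdr{One layer}
Consider the disjoint families of $k$-sets
\begin{align*}
\Sc_i&=\{S:\ |S\cap W_i|\le r/2\ \text{ or }\ \phi(S)\le1/12\},\\
\Sc_i'&=\{S:\ |S\cap W_i|>r/2\ \text{ and }\ \phi(S)\ge1/4\}.
\end{align*}
Define $H(T)=aG_c(T)$ if $\phi(T)\ge1/8$, and $H(T)=aG_i(T)$ otherwise.

If $H(T)\ne aG_i(T)$, then $T\in\mathcal D$ and $\phi(T)\ge1/8>1/12+1/50$. Such a set $T$ lies in $\mathcal T_S$ for every $S\in\Sc_i$. If $H(T)\ne aG_c(T)$, then $T\in\mathcal D$ and $\phi(T)<1/8$. Such a set $T$ lies in $\mathcal T_S$ for every $S\in\Sc_i'$. By Lemmas~\ref{lem:glue} and~\ref{lem:typical},
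\[
P_{aG_i}(\Sc_i)+P_{aG_c}(\Sc_i')\ \le\ 1+1/n.
\]

Now let $S\sim P_{aG_i}$. By symmetry, $S\cap W_i$ is a uniform subset of $W_i$ given its size. Since $|W_{i+1}|/|W_i|=1/16=1/12-1/48$, Hoeffding's inequality gives $P_{aG_i}(\Sc_i)\ge1-e^{-r/48^2}\ge1-1/n$. We conclude that
\begin{equation}
P_{aG_c}(\Sc_i')\ \le\ 2/n\qquad\text{for every }i<c. \label{eq:layer}
\end{equation}

\xhdr{All layers}
Let $S\sim P_{aG_c}$. By~\eqref{eq:layer}, with probability at least $1-2c/n$ the set $S$ lies in none of the families $\Sc_i'$. We claim that then $|S\cap W_c|\le r/2$. Otherwise $|S\cap W_i|>r/2$ for all $i$, so $|S\cap W_{i+1}|<|S\cap W_i|/4$ for all $i<c$. This gives $|S\cap W_c|\le k4^{-c}<4\le r/2$, a contradiction.

On this event $G_c(S)\le1+cr+r/2$, and always $G_c(S)\le k$. Applying~\eqref{eq:ratio} to $aG_c$ and dividing by $a$, we get
\[
\rho k-1\ \le\ \EE\,G_c(S)\ \le\ 1+(c+1)r+2ck/n.
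\]
Since $c=O(\ln(2k))$ and $r=O(\ln(nq))$, the bound follows. For a tractable model with polynomial slack, take $E=1$ and $q=\poly(n)$. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

It suffices to prove Lemma~\ref{lem:blind} with polynomially bounded $E$ and $q$. Let $a\ge1$ bound the slack, and choose $E=\poly(n)$ with $E\ge1+\ell_S(t\mathbf 1_{V\setminus S})$. Put $M=tn+12aEn^3$, and let $q$ bound the queries of the sampler at norm $5n^2M$.

Given $N$ as in the lemma, run the sampler with the same coins on $t\mathbf 1_S+MB$ and on $t\mathbf 1_S+2\sigma N+MB$. The runs coincide with probability at least $9/10$. By symmetry,
\[
P_{t\mathbf 1_S+2N}(S)\ \ge\ 3/4-3/10\ >\ 1/e.
\]
Lemma~\ref{lem:extend} gives $\ell_S(-t\mathbf 1_S)=\ell_S(t\mathbf 1_{V\setminus S})$. By convexity,
\[
\ell_S(N)\ \le\ \tfrac12\ell_S(t\mathbf 1_S+2N)+\tfrac12\ell_S(-t\mathbf 1_S)\ \le\ E. \tag*{$\square$}
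\]

\section{Proofs of the results in Section~\ref{sec:design}}
\label{app:design}

\subsection{Proof of Theorem~\ref{thm:avg}}

Every step of the construction commutes with relabeling, so the model is symmetric. It has full support because $p_s\ge1/(mn)$ for all $s$.

\xhdr{Part (i)}
Write $\OPT=\OPT(F)$ and $f_j=\EE F(R(x^{(j)}))$. Fix $x=x^{(j)}$. Let $X$ be the set chosen in $b$ probabilistic greedy steps on $F_x$, and let $v=v(F_x)$ be its vector of inclusion probabilities.

The function $F_x$ is monotone, submodular and at least $F$. So at any set $A$ with $|A|<k$, its largest gain is at least $(\OPT-F_x(A))/k$. Applying~\eqref{eq:softmax} in each of the $b$ steps gives
\begin{equation}
\EE F_x(X)-f_j\ \ge\ \beta\,(\OPT-f_j)-b\ln n,\qquad \beta=1-(1-1/k)^b. \label{eq:block}
\end{equation}
Let $\psi(t)=\EE F(R(x+tv))$, and take $R=R(x+tv)$ independent of $X$. Submodularity and monotonicity give
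\[
\psi'(t)=\sum_sv_s\,\EE F(s\mid R)\ \ge\ \EE\big[F(X\cup R)-F(R)\big]\ \ge\ \EE F_x(X)-\psi(t).
\]
Integrating over $[0,\gamma]$ yields $f_{j+1}-f_j\ge(1-e^{-\gamma})(\EE F_x(X)-f_j)$. Together with~\eqref{eq:block}, this shows that
\[
\OPT-f_{j+1}\ \le\ \big(1-(1-e^{-\gamma})\beta\big)(\OPT-f_j)+\gamma b\ln n.
\]
Since $\gamma\le1/m$ and $b-1\le k/m$,
\[
(1-e^{-\gamma})\beta\ \ge\ \gamma\Big(1-\frac\gamma2\Big)\frac bk\Big(1-\frac{b-1}{2k}\Big)\ \ge\ \frac1{m^2}\Big(1-\frac1m\Big).
\]
We iterate $J=m(m-1)$ times, using $f_0\ge0$ and $J\gamma b\le k$:
\[
f_J\ \ge\ \big(1-e^{-(1-1/m)^2}\big)\OPT-k\ln n\ \ge\ (1-1/e-2/m)\,\OPT-k\ln n.
\]

Finally, let $g(i)$ be the expected value of $F$ on $i$ independent draws from $p$. By submodularity, $g$ is concave. If the number of draws is Poisson with mean $k$, the set of drawn elements has the law of $R(x^{(J)})$. Jensen's inequality gives $f_J\le g(k)$, and monotonicity gives $g(k)\le\EE_{S\sim P_F}F(S)$.

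\xhdr{Part (ii)}
Let $\Phi(F,x)=x+\gamma v(F_x)$ be one step of~\eqref{eq:rec}, and let $K=100k^2M$. We evaluate the formula for $\Phi$ at complex arguments too. Submodularity is not used in parts (ii) and (iii).

\begin{lemma}\label{lem:stable}
Let $F$ be real with $\|F\|\le M$, let $x\in\mathbb R_{\ge0}^V$, and let $\delta\le1/K$. For complex $Z$ and $y$ with $\|Z\|\le\delta$ and $\|y\|_1\le\delta$, the map $\Phi$ is analytic at $(F+Z,x+y)$, and
\[
\|\Phi(F+Z,x+y)-\Phi(F,x)\|_1\ \le\ K\delta/2.
\]
\end{lemma}

\begin{proof}
Replacing $x_s$ by $x_s+y_s$ changes the pair $(e^{-x_s},1-e^{-x_s})$ by at most $4|y_s|$ in $\ell_1$ norm. The product weights of $R(x)$ therefore change by at most
\[
\prod_s(1+4|y_s|)-1\ \le\ e^{4\delta}-1\ \le\ 5\delta
\]
in $\ell_1$ norm. Hence $\|(F+Z)_{x+y}-F_x\|\le5M\delta+(1+5\delta)\delta\le7M\delta$.

Each numerator in~\eqref{eq:greedy} is thus multiplied by $e^w$ with $|w|\le7M\delta\le0.07$. Each denominator is a sum of positive terms, so it is multiplied by $1+\zeta$ with $|\zeta|\le8M\delta$. This factor is non-zero, which gives analyticity, and $|\ln(1+\zeta)|\le9M\delta$.

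The probability of each sequence of length $b$ is therefore multiplied by $e^w$ with $|w|\le16bM\delta\le0.16$. Its relative change is at most $20bM\delta$. So $v$ changes by at most $20b^2M\delta$ in $\ell_1$ norm, and $\Phi$ changes by at most $\delta+20k^2M\delta\le K\delta/2$.
\end{proof}

Now replace $F$ by $F+Z$ with $\|Z\|\le1/\Lambda$. By Lemma~\ref{lem:stable} and induction, $x^{(j)}$ is analytic in $Z$ and moves by at most $K^j/\Lambda$ in $\ell_1$ norm, for $j\le J$. In particular, $x^{(J)}$ moves by at most $1/(8mn)$. Its coordinates are at least $k/(mn)$, so each $p_s$ changes by a relative amount of at most $1/(8k)$.

Each $Q(A)$, including $P_F(S)=Q(S)$, is a homogeneous polynomial of degree $k$ in $p$ with non-negative coefficients. Its relative change is therefore at most $e^{1/8}-1<1/7$. So $\ell_S(F+Z)$ is analytic for $\|Z\|\le1/\Lambda$ and stays within $1$ of $\ell_S(F)$. Cauchy's estimate, applied to $z\mapsto\ell_S(F+zD)-\ell_S(F)$, proves (ii).

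\xhdr{Part (iii)}
Given $p$, we can compute $Q(A)$ in polynomial time. Let $U$ be the set of drawn elements. The probability that $|U|=i$ and $|U\cap A|=j$ is $k!$ times the coefficient of $y^iw^jz^k$ in
\[
\prod_{s\in A}\big(1+yw(e^{p_sz}-1)\big)\prod_{s\notin A}\big(1+y(e^{p_sz}-1)\big).
\]
We obtain this coefficient by multiplying truncated power series. Given $i$ and $j$, the output contains $A$ with probability
\[
\binom{n-i-|A|+j}{k-i-|A|+j}\Big/\binom{n-i}{k-i}.
\]

It remains to estimate $p$. Let $\delta=\xi/\Lambda$, and start from $\hat x^{(0)}=x^{(0)}$. Given $\hat x=\hat x^{(j)}$, draw independent copies of $R(\hat x)$, and let $\hat G(A)$ be the average of $F(A\cup R)$ over them. By Hoeffding's inequality and a union bound over all $2^n$ sets, $\poly(n,M,1/\delta)$ copies ensure that
\[
\|\hat G-F_{\hat x}\|\le\frac{\delta}{8k^2},
\]
except with probability $\xi/(4J)$. The probabilities of sequences of length $b$ under $\hat G$ and $F_{\hat x}$ then agree within a factor $e^{\delta/(4k)}$. Hence $\|v(\hat G)-v(F_{\hat x})\|_1\le\delta/2$.

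Next, run $b$ probabilistic greedy steps on $\hat G$, independently $\poly(n,1/\delta)$ times. The vector $\hat v$ of inclusion frequencies satisfies $\|\hat v-v(\hat G)\|_1\le\delta/2$, except with probability $\xi/(4J)$. Set $\hat x^{(j+1)}=\hat x+\gamma\hat v$.

With probability at least $1-\xi/2$, all these estimates succeed. By Lemma~\ref{lem:stable} and induction, the errors $e_j=\|\hat x^{(j)}-x^{(j)}\|_1$ then satisfy $e_{j+1}\le Ke_j/2+\delta$ and $e_j\le K^j\delta$. So $\hat p=\hat x^{(J)}/k$ is a probability vector with relative error at most $\xi/(8k)$ in each coordinate. Using $\hat p$ in place of $p$ changes every $\ln Q(A)$ by at most $\xi/7$. This proves the claims about sampling, the loss and~\eqref{eq:seq}. The running time is $\poly(n,M,\Lambda/\xi)$, as required.

For the derivative, let $\Lambda'$ be the value of $\Lambda$ at $M+1$, and let $t=\xi/(2\Lambda'^2)$. By (ii), the quotient $(\ell_S(F+tD)-\ell_S(F))/t$ is within $\xi/2$ of the derivative. It suffices to estimate both losses within $\xi t/4$, which takes time of the same form. \qed

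\subsection{Proof of Theorem~\ref{thm:tag}}

The following observation underlies the card trick in~\cite{kleber}.

\begin{lemma}\label{lem:card}
Every set $A$ of size $j-1<k$ has at least $\lfloor(n-j+1)/j\rfloor\ge d$ tags.
\end{lemma}

\begin{proof}
For $s\notin A$, let $i(s)$ be the number of elements of $A$ smaller than $s$. Then $s$ is a tag for $A$ exactly when
\[
s-i(s)\equiv-\sum_{s'\in A}s'\pmod j.
\]
As $s$ runs over $V\setminus A$, the number $s-i(s)$ takes each of the values $0,\dots,n-j$ once.
\end{proof}

\xhdr{The loss}
A $k'$-set $A$ and a history determine an execution of the selection phase. In each pass, the prescribed leader is drawn, the elements assigned to that pass are accepted, and all other scanned elements are rejected. The size $k'$ cannot be reached before the last prescribed pass, because its leader is still missing. This execution has positive probability. Conversely, each execution gives one set and one history.

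A history with $l<L$ passes assigns each non-leader to one of $l$ passes, and a history with $L$ passes may also use fillers. This gives the formula for $h$ in~\eqref{eq:hist}. The bound on $h$ holds because each element has at most $2L+1$ possible roles.

Now take any $k$-set $S$, and remove its top element $u$ times. This recovers the only possible sequence of tags and the only possible set $A$. The digits of the tags give $z$, and $z\bmod h$ gives the history. Hence exactly one execution of \tg\ outputs $S$. It has positive probability, and it can be found from $S$ in polynomial time without any queries.

It follows that $\ell_S(F)$ is the sum of the negative log-probabilities of the choices in this execution. Fillers, $z$ and tags contribute a constant that does not depend on $F$. A leader $s$ drawn at the set $A$ contributes
\[
\ln\sum_{s'\notin A}e^{F(s'\mid A)}-F(s\mid A).
\]
A scanned element contributes $\ln\big(1+e^{\pm(\lambda-F(s\mid A))}\big)$. For the fixed execution, every gain and every $\lambda$ is linear in $F$. All terms are therefore smooth and convex, and together they involve $O(nL)$ values of $F$.

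\xhdr{The ratio}
Let $\Delta=\ln(2nL/\epsilon)$, and let $\mu_l$ be the largest gain at the start of pass $l$. Call an execution \emph{accurate} if, in every pass $l$,
\begin{itemize}
\item the leader has gain at least $\mu_l-\Delta$;
\item every accepted element has gain at least $\lambda-\Delta$; and
\item every rejected element has gain at most $\lambda+\Delta$.
\end{itemize}
A leader violates its condition with probability at most $ne^{-\Delta}$, and a scanning decision with probability at most $e^{-\Delta}$. So the execution is accurate with probability at least $1-2nLe^{-\Delta}=1-\epsilon$. Consider an accurate execution.

\ehdr{--- The passes reach size $k'$}
Throughout pass $l$, submodularity gives $\mu_l\ge(\OPT-F(A))/k$ for the current set $A$. Every added element has gain at least
\[
(1-\epsilon)\mu_l-2\Delta\ \ge\ \frac{1-\epsilon}{k}\big(\OPT-F(A)\big)-2\Delta.
\]
After $k'$ additions,
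\[
F(A)\ \ge\ \big(1-e^{-(1-\epsilon)k'/k}\big)\OPT-2k\Delta\ \ge\ (1-1/e-\epsilon-u/k)\,\OPT-2k\Delta.
\]

\ehdr{--- All $L$ passes end below size $k'$}
Every element left after pass $l$ was rejected in that pass, and gains only decrease. So $\mu_{l+1}\le(1-\epsilon)\mu_l+\Delta$, where $\mu_{L+1}$ is the largest gain after the last pass. Since $\mu_1\le\OPT$, we get $\mu_{L+1}\le e^{-\epsilon L}\OPT+\Delta/\epsilon$. By the choice of $L$, the set before filling satisfies
\[
F(A)\ \ge\ \OPT-k\mu_{L+1}\ \ge\ (1-1/e)\,\OPT-k\Delta/\epsilon.
\]

Fillers and tags do not decrease the value, and $2\le1/\epsilon$. In both cases the output therefore has value at least $(1-1/e-\epsilon-u/k)\OPT-k\Delta/\epsilon$. Inaccurate executions have non-negative value and probability at most $\epsilon$, so they lower this bound by at most $\epsilon\,\OPT$ in expectation. \qed

\end{document}
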